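# The Price of One More Edit: Tight Worst-Case Query Bounds for Task-Independent Smoothing of Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized deletion, the mechanism behind CERT-ED (Huang et al., 2024), typically certifies only a few edits, even on long texts. We ask whether different noise or a better certifier could do more. We consider binary tasks on length-$n$ texts over $q$ tokens whose classes are $\gamma n$ edits apart. The smoothing mechanism is arbitrary but is fixed before the task. The certifier makes arbitrary black-box queries and must be sound for every, possibly randomized, base classifier.

For fixed $\gamma$ and $r$, and $n\ge C\log q$, we prove that certifying radius $r$ at every text of every such task takes $\Theta(q^k)$ queries per text. Here $k$ is the median of $\mathrm{Bin}(r,1-\gamma)$, assumed unique. In particular, suppose that the margin is measured by longest common subsequences, that $\gamma>1/2$, and that $\log_\gamma\frac12$ is not an integer. Then CERT-ED attains radius $\lfloor\log_\gamma\frac12\rfloor$ with $O(1)$ queries, and one more edit costs every such method $\Omega(q)$ queries.

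## 1 Introduction

Randomized smoothing makes a black-box model certifiably robust by taking a vote over noisy copies of its input (Lecuyer et al., 2019; Cohen et al., 2019). For text, masking noise certifies against substitutions (Zeng et al., 2023). Deletion noise also covers insertions and deletions (Huang et al., 2023, 2024).

The resulting radii are small. At deletion rate $p_{\mathsf{del}}$, CERT-ED certifies radius
$$\left\lfloor\log_{p_{\mathsf{del}}}\tfrac12(2+\mu_{y'}-\mu_y)\right\rfloor,$$
where $\mu_y$ and $\mu_{y'}$ are confidence bounds on the top two scores. Even a unanimous vote gives at most $\log_{p_{\mathsf{del}}}\frac12$, which is six edits at a rate of 90%. Raising the rate eventually destroys the information needed to classify.

One might hope to escape this trade-off by changing the noise, for instance by adapting it to the input (Huang et al., 2025). One might also probe the base classifier at better-chosen points (Ettedgui et al., 2022). We determine how much these two freedoms can achieve together, in the worst case over tasks with a given margin. For constant relative margin $\gamma$ and constant radius $r$, and texts of length at least a suitable multiple of $\log q$, we show the following.

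- **A lower bound for every task-independent mechanism.** If $\mathrm{Bin}(r,1-\gamma)$ has unique median $k$, black-box certification of radius $r$ throughout a worst-case task needs $\Omega(q^k)$ queries per text (Theorem 1).
- **A matching mechanism.** Masking with a small rate of insertions and deletions certifies radius $r$ with $O(q^k)$ queries, given a suitable base classifier (Theorem 2).
- **Exact optimality of CERT-ED.** For tasks with subsequence margin $\gamma>1/2$, outside a discrete set of values of $\gamma$, no such method with $o(q)$ queries improves the worst-case radius of CERT-ED by even one edit (Corollary 4).

## 2 Black-box edit distance certification

Let $V$ be a vocabulary of $q\ge2$ tokens. We write $\mathrm{dist}$ for Levenshtein distance, $B_r(x)$ for the set of texts within distance $r$ of $x$, and $\mathrm{LCS}$ for the length of a longest common subsequence. We fix $\gamma\in(0,1)$, an integer $r\ge1$ and a significance level $\alpha\in(0,1/3]$. Constants may depend on these, but never on $n$ or $q$.

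**Tasks.** A task is a pair of nonempty classes $A_{+1},A_{-1}\subseteq V^n$. It has *margin* $\gamma$ if $\mathrm{dist}(x,x')\ge\gamma n$ whenever $x$ and $x'$ lie in different classes. It has *subsequence margin* $\gamma$ if $\mathrm{LCS}(x,x')\le(1-\gamma)n$ for all such pairs. The second condition implies the first, since $\mathrm{dist}\ge n-\mathrm{LCS}$.

**Smoothing.** A mechanism assigns to each text $x\in V^*$ a distribution $\phi(\cdot\mid x)$ on a countable set $\mathcal Z$. A base classifier $g$ answers a query $z\in\mathcal Z$ with label $y$ with probability $g_y(z)$, independently across queries. Randomized base classifiers are allowed, as in Cohen et al. (2019). The smoothed classifier predicts the label with the larger score
$$p_y(x)=\sum_z\phi(z\mid x)\,g_y(z).$$

**Certifiers.** An $N$-query certifier is a randomized algorithm that receives $x$, makes at most $N$ adaptive queries to $g$, and then outputs a label or abstains. Its computation is unrestricted. It is *sound* for $\phi$ at radius $r$ if, for all $g$, $x$ and $y$,
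$$p_y(\bar x)\le\tfrac12\ \text{ for some }\bar x\in B_r(x)\quad\Longrightarrow\quad\Pr[\text{output }y]\le\alpha .$$
It *certifies* $x\in A_y$ if it outputs $y$ with probability at least $1-\alpha$.

The *certified accuracy* $\mathrm{CA}$ is the fraction of texts in the task that are certified. The *base accuracy* $\mathrm{BA}$ is the average, over the task, of the score of the correct label.

**Query complexity.** Let $N^*$ be the least $N\ge1$ for which some mechanism has the following property: every task with margin $\gamma$ admits a base classifier and a sound $N$-query certifier with $\mathrm{CA}=1$.

The mechanism may depend on $n,q,\gamma,r$. The base classifier and the certifier may also depend on the task. Some restriction on the mechanism is necessary, since one that knew the task could simply output the nearest class.

## 3 Tight query bounds

Our bounds are expressed through the binomial distribution function
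$$F_{r,\gamma}(k)=\Pr[\mathrm{Bin}(r,1-\gamma)\le k].$$
Section 3.1 gives the lower bound and Section 3.2 the matching mechanism. Proofs appear in the appendices.

### 3.1 A lower bound for arbitrary mechanisms

The lower bound holds even if $n$ bits of the mechanism's description, such as a discretized schedule of deletion rates, are tuned to the task.

**Theorem 1 (Query lower bound).** *Let $1\le k\le r$ satisfy $F:=F_{r,\gamma}(k-1)<\frac12$, and let $\delta>0$. There is $c=c(\gamma,r,\delta)>0$ with the following property. Suppose $1\le N\le c\min\{q^k,2^n\}$, and fix any family of at most $2^n$ mechanisms. Then there is a task with subsequence margin $\gamma$ and classes of equal size on which every mechanism in the family, every base classifier and every sound $N$-query certifier satisfy*

*(a) $\mathrm{CA}<1$, and*

*(b) $\mathrm{CA}\le1-(1-2F)(2\,\mathrm{BA}-1)+\delta$.*

By part (b), a constant fraction of texts goes uncertified whenever the base classifier has a fixed advantage over guessing. The proof uses soundness only against substitutions, so it also applies to Hamming distance certificates.

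The proof finds an analogue of the retained tokens inside an arbitrary mechanism. Call a position *pinned* if its token has at least a fixed constant posterior probability, given the mechanism's output and the preceding tokens. We construct a task on which outputs with noticeably fewer than $(1-\gamma)n$ pinned positions say almost nothing about the label. In this task, tokens are grouped into a constant number of random synonym classes, and the label is determined by a code over those classes.

An informative output therefore pins about a $1-\gamma$ fraction of the positions. With probability above one half, it pins at least $k$ of $r$ randomly substituted tokens. A certifier can inspect such an output only by guessing those $k$ tokens, and each query succeeds with probability $O(q^{-k})$.

### 3.2 Jittered masking

Let $\star\notin V$ be a mask symbol and let $0<\eta\le\lambda<1$. *Jittered masking* makes the following choices independently.

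- Each token is kept with probability $1-\lambda$, deleted with probability $\eta$, and otherwise replaced by $\star$.
- Each gap between tokens, including the two ends, receives a *filler* with probability $\eta$. A filler's length is uniform on $\{1,\dots,r\}$. Each of its symbols is $\star$ with probability $\frac12$ and otherwise a uniform token.

The masks preserve alignment well enough for classification. The fillers let the certifier's samples contain tokens that an adversary might introduce. We pair this mechanism with the *unanimity test*: query $N$ independent samples from $\phi(\cdot\mid x)$, output $y$ if every answer is $y$, and abstain if the answers disagree.

**Theorem 2 (Matching certificate).** *Let $0\le k\le r$ satisfy $F_{r,\gamma}(k)>\frac12$. There are constants $\lambda,\eta,C$ and a sample size $N\le Cq^k$ for which the unanimity test is sound for jittered masking at radius $r$. If $n\ge C\log q$, every task with margin $\gamma$ has a deterministic base classifier for which $\mathrm{CA}=1$.*

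Combining the two theorems, with $C$ large enough that $2^n\ge q^k$, determines the query complexity.

**Corollary 3 (Query complexity).** *If $F_{r,\gamma}(k-1)<\frac12<F_{r,\gamma}(k)$ and $n\ge C\log q$, then*
$$N^*=\Theta(q^k).$$
*The same holds if only tasks with subsequence margin $\gamma$ are considered.*

For each $r$, such a $k$ exists for all but $r$ values of $\gamma$.

## 4 Consequences for CERT-ED

The largest radius for which $k=0$ is precisely the radius reached by randomized deletion.

**Corollary 4 (Optimality of CERT-ED).** *Let $\gamma>\frac12$, suppose $\log_\gamma\frac12$ is not an integer, and set $r_0=\lfloor\log_\gamma\frac12\rfloor$. Consider tasks with subsequence margin $\gamma$, with $n$ at least a suitable constant.*

*(a) At a fixed deletion rate, and with a suitable base classifier, CERT-ED certifies radius $r_0$ at every text of every such task using $O(1)$ queries.*

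*(b) Any task-independent mechanism that does the same at radius $r_0+1$ needs $\Omega(\min\{q,2^n\})$ queries.*

Here $q$ counts the tokens available to the adversary. Huang et al. (2024) use whitespace tokenization, under which any character string without spaces can be a token. If all such strings are allowed, we may take $q\ge2^n$, and the extra edit costs exponentially many queries.

| Queries per text | $\gamma=0.8$ | $\gamma=0.9$ | $\gamma=0.95$ |
|---|---|---|---|
| $\Theta(1)$ | 1–3 | 1–6 | 1–13 |
| $\Theta(q)$ | 4–8 | 7–16 | 14–33 |
| $\Theta(q^2)$ | 9–13 | 17–26 | 34–53 |

*Table 1: Radii grouped by query complexity, from Corollary 3. CERT-ED attains the first row under a subsequence margin.*

Table 1 shows the next two steps. A binomial median is within one of the mean (Kaas and Buhrman, 1980), so each further factor of $q$ buys, on average, $1/(1-\gamma)$ edits. Any fixed polynomial budget in $q$ leaves the worst-case certified radius bounded as $n$ grows. By comparison, the nearest-class rule withstands any number of edits below $\gamma n/2$.

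## 5 Related work

### 5.1 Certificates for discrete inputs

Lee et al. (2019) derive tight certificates for random substitution, and Levine and Feizi (2020) introduce random ablation. Chen et al. (2025) give bounds for masking and uniform substitution that are tight given the clean score, and study their dependence on vocabulary size. The likelihood ratio of order $q$ per token in Theorem 2 is the one familiar from uniform substitution.

For edit distance, RS-Del and CERT-ED use fixed-rate deletion (Huang et al., 2023, 2024). AdaptDel makes the rate depend on the input, and its authors note that insertion noise could also be used (Huang et al., 2025). Zargarbashi et al. (2026) lower the cost of certification by moving to marginal guarantees. These works analyze particular mechanisms or relax the guarantee. To our knowledge, none determines the best radius over all mechanisms and certifiers.

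### 5.2 Limits of smoothing

Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) establish dimension-dependent barriers for $\ell_p$ robustness with $p>2$. The closest to our work is Yang et al., who allow arbitrary input-dependent noise but restrict the certifier to label statistics. Ettedgui et al. (2022) argue that such barriers can be evaded by probing with additional distributions. Theorem 1 covers all such probing within the query budget. Ashtiani et al. (2020) study query-based certification of given hypothesis classes.

Our proof borrows several ideas. Khot and Naor (2006) use linear codes as hard instances for embeddings into $\ell_1$. Lemma 5 is the self-matching property of random strings due to Haeupler and Shahrasbi (2017). Lemma 8 is a collision argument in the tradition of hashing block sources (Chor and Goldreich, 1988; Impagliazzo et al., 1989) and of soft covering (Wyner, 1975).

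## 6 Conclusion

For fixed radius and relative margin, and apart from ties, the worst-case cost of task-independent smoothing on long texts is an integer power of the vocabulary size. Under a subsequence margin, CERT-ED already reaches the largest radius available at constant cost. Improving on it cheaply requires leaving this model, for example by using the structure of language or the internals of the base classifier.

## 7 Limitations

The hard tasks are synthetic. The constants are far too large to give numerical conclusions for a vocabulary of 50,000 tokens. The base classifiers in our upper bounds need not be efficient or learnable, and we report no experiments.

Theorem 1(a) uses soundness for randomized base classifiers and guarantees only one uncertified text. Part (b) also holds when all base classifiers are deterministic, but it is informative only if $\mathrm{BA}$ is bounded above and away from $\frac12$.

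We do not settle the ties $F_{r,\gamma}(k)=\frac12$. We also leave open whether plain deletion attains $r_0$ under the weaker Levenshtein margin, as jittered masking does.

## A Proofs for Section 3.1

By continuity, choose $\varepsilon>0$ with $\gamma+5\varepsilon<1$ and
$$\tau:=F_{r,\gamma+5\varepsilon}(k-1)<\min\{\tfrac12,\ F+\tfrac\delta4\}.$$
Choose an integer $m$ with $m^\varepsilon>4$ and a power of two $b$ with $b^\varepsilon\ge2^{15}$.

Since $1\le c\min\{q^k,2^n\}$, taking $c$ small ensures that $q\ge mb$, $\varepsilon n\ge r$ and $2^n\ge b^{2r}$. Put
$$Q=b\left\lfloor \frac q{mb}\right\rfloor,\qquad d=\lceil(1-\gamma-3\varepsilon)n\rceil .$$
Then $Q\ge\max\{b,\,q/(2m)\}$ and $2\varepsilon n\le d\le(1-\gamma-2\varepsilon)n$. We write $\mathrm{agr}(x,x')=|\{i:x_i=x_i'\}|$.

### A.1 The hard task

We first restrict to a set of texts in which shifting creates few matches.

**Lemma 5 (after Haeupler and Shahrasbi, 2017).** *There is a set $\Omega=\Omega_1\times\dots\times\Omega_n\subseteq V^n$, with every $|\Omega_i|=Q$, such that $\mathrm{LCS}(x,x')\le\mathrm{agr}(x,x')+\varepsilon n$ for all $x,x'\in\Omega$.*

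*Proof.* Draw $\sigma\in[m]^n$ uniformly. Fix indices $i_1<\dots<i_t$ and $j_1<\dots<j_t$ with $t\ge\varepsilon n$ and $i_a\ne j_a$ for all $a$. The map $i_a\mapsto j_a$ is increasing and has no fixed point, so it has no cycle. Its graph is therefore a disjoint union of paths, and $\sigma_{i_a}=\sigma_{j_a}$ holds for all $a$ with probability $m^{-t}$. There are at most $4^n$ choices of indices, and $4^nm^{-\varepsilon n}<1$. Hence some $\sigma$ admits no such matching.

Take disjoint sets $V_1,\dots,V_m\subseteq V$ of size $Q$ and put $\Omega_i=V_{\sigma_i}$. A common subsequence of $x$ and $x'$ matches at most $\mathrm{agr}(x,x')$ positions to themselves and fewer than $\varepsilon n$ to other positions. ∎

We now draw a random task, writing $\mathbf E$ for expectation over this draw. Choose independently:

- for each $i$, a uniformly random map $\chi_i:\Omega_i\to\mathbb F_b$ whose fibres all have size $Q/b$;
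- a uniform matrix $G\in\mathbb F_b^{d\times n}$ and a uniform vector $v\in\mathbb F_b^n$.

Fix a function $\ell:\mathbb F_b^d\to\{\pm1\}$ that takes each value equally often. With $\chi(x)=(\chi_i(x_i))_i$, define
$$A_y=\{x\in\Omega:\ \chi(x)=wG+v\text{ for some }w\text{ with }\ell(w)=y\}.$$

**Lemma 6.** *Except with probability $2^{-14n}$, the words $wG+v$ are distinct, the classes have equal size, and the task has subsequence margin $\gamma$.*

*Proof.* Let $t=(1-\gamma-\varepsilon)n$. For $w\ne0$, the word $wG$ is uniform. The probability that some such word has at least $t$ zeros is at most
$$b^d\,2^n\,b^{-t}\le2^nb^{-\varepsilon n}\le2^{-14n}.$$
Outside this event, the words $wG+v$ pairwise agree in fewer than $t$ positions. So do any two texts in different classes, and Lemma 5 gives the margin. The classes have equal size because every word has $(Q/b)^n$ preimages under $\chi$. ∎

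Define
$$\rho(x)=b^{n-d}\sum_w\mathbf 1[\chi(x)=wG+v],\qquad \Delta(x)=b^{n-d}\sum_w\ell(w)\,\mathbf 1[\chi(x)=wG+v].$$
Let $X$ be uniform on $\Omega$. On the event of Lemma 6, the averages of $\psi(x)$ and $y\psi(x)$ over the labelled task are $\mathbb E[\rho(X)\psi(X)]$ and $\mathbb E[\Delta(X)\psi(X)]$, for any function $\psi$.

We have $|\Delta|\le\rho$ and $\mathbf E\rho(x)=1$. Moreover, for $\xi=\rho-1$ and for $\xi=\Delta$,
$$\mathbf E[\xi(x)\xi(x')]\le b^{\mathrm{agr}(x,x')-d}.\tag{1}$$
To see this, write $\xi(x)$ as $b^{n-d}$ times a signed sum of the centred variables $\mathbf 1[\chi(x)=wG+v]-b^{-n}$. Given $\chi$, the words $wG+v$ are uniform and pairwise independent, so only the $b^d$ diagonal terms contribute. Their total is at most $b^{n-d}\mathbf 1[\chi(x)=\chi(x')]$. Two distinct tokens collide under $\chi_i$ with probability at most $1/b$, independently across positions. This proves (1).

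**Lemma 7.** *For each fixed $\psi:\Omega\to[0,1]$, except with probability $8^{-n}$,*
$$\big|\mathbb E[\rho(X)\psi(X)]-\mathbb E\psi(X)\big|\le2^{-n}.$$

*Proof.* By (1), the second moment of the difference is at most $b^{-d}(1+b/Q)^n\le2^{-29n}$. Apply Markov's inequality to the square. ∎

### A.2 Pinned positions

Fix a mechanism $\phi$. Let $\bar X$ be uniform on $\Omega$ and let $Z\sim\phi(\cdot\mid\bar X)$. For $x\in\Omega$ and $z\in\mathcal Z$, define
$$\pi_i(x,z)=\Pr[\bar X_i=x_i\mid\bar X_{<i}=x_{<i},\,Z=z],$$
with value zero if the conditioning event has probability zero. The set of pinned positions is
$$I(x,z)=\{i:\pi_i(x,z)\ge1/b\}.$$
We say that $z$ *reveals* $x$ if $|I(x,z)|\ge(1-\gamma-4\varepsilon)n$. None of these definitions depends on the random task.

The next lemma shows that outputs which do not reveal their input carry almost no information about its label.

**Lemma 8.** *Let $\xi:\Omega\to\mathbb R$ be determined by the random draw, with $\mathbf E|\xi(x)|\le1$ and $\mathbf E[\xi(x)\xi(x')]\le2^nb^{\mathrm{agr}(x,x')-d}$ for all $x,x'$. Except with probability $2\cdot8^{-n}$, the bound*
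$$\big|\mathbb E\big[\xi(\bar X)\,s(Z)\,\mathbf 1[Z\text{ does not reveal }\bar X]\big]\big|\le2^{-n}$$
*holds simultaneously for all $s:\mathcal Z\to[-1,1]$.*

*Proof.* Write $P_z$ for the law of $\bar X$ given $Z=z$, and $P_z(x_J)$ for its marginal on $J\subseteq[n]$. Call $(x,z)$ *regular* if
$$P_z(x_J)\le32^n\prod_{i\in J}\pi_i(x,z)\quad\text{for every }J\subseteq[n].$$
For fixed $J$ and $z$, the chain rule gives
$$\mathbb E_{x\sim P_z}\frac{P_z(x_J)}{\prod_{i\in J}\pi_i(x,z)}\le\sum_xP_z(x_J)\prod_{i\notin J}\pi_i(x,z)\le1.$$
For the last inequality, fix $x_J$ and sum over the other coordinates from right to left. By Markov's inequality and a union bound over $J$, the pair $(\bar X,Z)$ is irregular with probability at most $16^{-n}$.

Let $R_z$ be the set of $x$ such that $(x,z)$ is regular and $z$ does not reveal $x$. For $x\in R_z$,
$$\sum_{x'}P_z(x')\,b^{\mathrm{agr}(x,x')}\le\sum_Jb^{|J|}P_z(x_J)\le32^n\prod_i\big(1+b\pi_i(x,z)\big)\le64^nb^{|I(x,z)|}.$$
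The last step bounds each unpinned factor by $2$ and each pinned factor by $2b$. Also $|I(x,z)|\le d-\varepsilon n$. Hence $W_z=\sum_{x\in R_z}P_z(x)\xi(x)$ satisfies
$$\mathbf EW_z^2\le128^nb^{-\varepsilon n}\le2^{-8n},$$
and so $\mathbf E|W_z|\le16^{-n}$.

The supremum over $s$ of the quantity in the lemma is at most
$$\mathbb E\big[|\xi(\bar X)|\,\mathbf 1[(\bar X,Z)\text{ irregular}]\big]+\mathbb E|W_Z|.$$
Its expectation over the random draw is at most $2\cdot16^{-n}$. Markov's inequality completes the proof. ∎

For a set $S\subseteq[n]$ of size $r$, let
$$T(S,\bar x)=\{z:|S\cap I(\bar x,z)|\ge k\}.$$
A certifier is unlikely to find an element of this set.

**Lemma 9.** *Fix $x\in\Omega$, $S$ and $z$. Obtain $\bar x$ from $x$ by resampling each position $i\in S$ independently and uniformly from $\Omega_i$. Then $\Pr[z\in T(S,\bar x)]\le\binom rk(b/Q)^k$.*

*Proof.* Expose $\bar x$ from left to right. Whether position $i$ is pinned depends only on $\bar x_{\le i}$. Given $\bar x_{<i}$, at most $b$ of the $Q$ possible tokens make it pinned. Thus any $k$ specified positions of $S$ are all pinned with probability at most $(b/Q)^k$. Take a union bound. ∎

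### A.3 What soundness requires

Fix a base classifier $g$ and a sound $N$-query certifier. Define
$$h(\bar x)=\sum_{z\text{ reveals }\bar x}\phi(z\mid\bar x),\qquad u(S,\bar x)=\sum_{\substack{z\text{ reveals }\bar x\\ z\notin T(S,\bar x)}}\phi(z\mid\bar x),$$
$$D(\bar x)=\sum_{z\text{ does not reveal }\bar x}\phi(z\mid\bar x)\big(g_{+1}(z)-g_{-1}(z)\big).$$
The functions $h$ and $u$ depend only on the mechanism.

Let $\beta(x,S,\bar x)$ be the probability that the certifier, run on $x$ with oracle $g$, queries an element of $T(S,\bar x)$. That run does not depend on $S$ or $\bar x$. By Lemma 9, for every $x$ and $S$, the mean of $\beta$ over the resampled $\bar x$ is at most
$$\beta_0:=N\binom rk(b/Q)^k\le c\,(4mb)^r.\tag{2}$$

**Lemma 10.** *Let $x\in A_y$, and let $\bar x\in\Omega$ agree with $x$ outside $S$. With $h,u,D,\beta$ evaluated at the arguments above,*
$$\Big(1+\frac1{8N}\Big)\mathbf 1[x\text{ is certified}]\le1-h+yD+2u+16\beta h.\tag{3}$$

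*Proof.* The right side is nonnegative because $|D|\le1-h$. So suppose that $x$ is certified. Let $T'=T(S,\bar x)$ if $\beta\le\frac18$, and let $T'=\emptyset$ otherwise. Define a second base classifier by
$$g'_y(z)=\Big(1-\frac1{8N}\Big)g_y(z)\,\mathbf 1[z\notin T'],\qquad g'_{-y}=1-g'_y.$$

Couple the certifier's runs on $x$ with oracles $g$ and $g'$. The first run queries $T'$ with probability at most $\frac18$. Each common query outside $T'$ receives different answers with probability at most $1/(8N)$. The second run therefore outputs $y$ with probability at least $\frac23-\frac14>\alpha$.

By soundness, the score of $y$ at $\bar x$ under $g'$ exceeds $\frac12$. Hence
$$2\sum_{z\notin T'}\phi(z\mid\bar x)\,g_y(z)\ge1+\frac1{8N}.$$
Outputs that do not reveal $\bar x$ contribute at most $1-h+yD$ to the left side. The others contribute at most $2u$ if $\beta\le\frac18$, and at most $2h\le16\beta h$ otherwise. ∎

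### A.4 Proof of Theorem 1

Let $X$ be uniform on $\Omega$, let $S$ be an independent uniform $r$-subset of $[n]$, and obtain $\bar X$ by resampling $X$ on $S$. Then $\bar X$ is uniform and independent of $S$.

Suppose $z$ reveals $\bar x$, and draw the elements of $S$ one at a time. Each lands in $I(\bar x,z)$ with conditional probability at least $(|I(\bar x,z)|-r)/n\ge1-\gamma-5\varepsilon$. So $|S\cap I(\bar x,z)|<k$ has probability at most $\tau$, which gives
$$\mathbb E_S\,u(S,\bar x)\le\tau h(\bar x).\tag{4}$$

**Fixing the task.** For each mechanism in the family, consider the two weight functions $\omega(\bar x)=1$ and $\omega(\bar x)=1/(1+Nh(\bar x))$.

Apply Lemma 7 to $\psi=h$. For each weight, also apply it to the conditional expectations, given $X=x$, of $\omega(\bar X)$, $\omega(\bar X)h(\bar X)$ and $\omega(\bar X)u(S,\bar X)$.

Apply Lemma 8 to $\xi=\Delta$. For each weight, also apply it to
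$$\xi(\bar x)=\omega(\bar x)\,\mathbb E[\Delta(X)\mid\bar X=\bar x].$$
The first-moment hypothesis follows from $|\Delta|\le\rho$. The second-moment hypothesis follows from (1), because changing $r$ positions in each of two texts raises their agreement by at most $2r$, and $b^{2r}\le2^n$.

Including Lemma 6, the total failure probability is at most $2^n\cdot13\cdot8^{-n}+2^{-14n}<1$. Fix a task for which all these conclusions hold. It was chosen without reference to the base classifier or the certifier.

Write $\langle\cdot\rangle$ for the average over a uniform text $x$ of this task with label $y$, a uniform $S$, and the resampled $\bar x$. For either weight, our choice of task together with (2) and (4) gives
$$
\begin{aligned}
|\langle y\omega D\rangle|&\le2^{-n}, & \langle\omega\rangle&\ge\mathbb E\omega-2^{-n},\\
\langle\beta\rangle&\le\beta_0, & \langle\omega(h-2u)\rangle&\ge(1-2\tau)\,\mathbb E[\omega h]-3\cdot2^{-n}.
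\end{aligned}\tag{5}
$$

**Part (a).** If every text is certified, (3) becomes
$$\frac1{8N}+h-2u\le yD+16\beta h.$$
Take $\omega=1/(1+Nh)$ and $\kappa=\min\{\frac18,1-2\tau\}>0$. Pointwise,
$$\omega\Big(\frac1{8N}+(1-2\tau)h\Big)\ge\frac\kappa N\qquad\text{and}\qquad\omega h\le\frac1N.$$
Multiplying the previous inequality by $\omega$, averaging, and using (5), we obtain
$$\frac\kappa N-4\cdot2^{-n}\le2^{-n}+\frac{16\beta_0}N.$$
Thus $\kappa\le5c+16c(4mb)^r$, which is false for small $c$.

**Part (b).** Averaging (3) and using (5) with $\omega=1$ gives
$$\mathrm{CA}\le1-(1-2\tau)\,\mathbb Eh+4\cdot2^{-n}+16\beta_0.$$
Splitting the scores according to whether the output reveals the input gives
$$2\,\mathrm{BA}-1\le\mathbb E[\Delta(X)D(X)]+\mathbb E[\rho(X)h(X)]\le\mathbb Eh+2\cdot2^{-n}.$$
Since $\tau<F+\delta/4$, it follows that
$$\mathrm{CA}\le1-(1-2F)(2\,\mathrm{BA}-1)+\tfrac\delta2+6\cdot2^{-n}+16\beta_0.$$
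By $2^{-n}\le c$ and (2), the last two terms sum to at most $\delta/2$ for small $c$. ∎

Part (b) does not use the term $1/(8N)$ in (3). Omitting the factor $1-1/(8N)$ from $g'$ therefore proves it for the model with only deterministic base classifiers.

## B Proofs for Section 3.2

Choose $\lambda\in(0,\gamma)$ with $F_{r,\lambda}(k)>\frac12$. Then choose $\eta\in(0,\lambda]$ small enough that
$$\lambda+13r\eta<\gamma\qquad\text{and}\qquad\theta:=(1-\eta)^{2r}F_{r,\lambda}(k)-\tfrac12>0.$$
In particular, $\eta<\frac12$. Set $K=(2r/\eta^3)^r$. We first compare the scores at two nearby texts.

**Lemma 11.** *Under jittered masking, for every base classifier and every $\bar x\in B_r(x)$,*
$$p_y(\bar x)\ge\tfrac12+\theta-Kq^k\big(1-p_y(x)\big).$$

*Proof.* Group the edits of an optimal alignment into maximal runs. This gives
$$x=w_0s_1w_1\cdots s_tw_t,\qquad\bar x=w_0\bar s_1w_1\cdots\bar s_tw_t,$$
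where $t\le r$, the words $w_1,\dots,w_{t-1}$ are nonempty, $\sum_j|s_j|\le r$ and $\sum_j|\bar s_j|\le r$.

The $j$-th *site* of $x$ consists of the tokens of $s_j$ and the $|s_j|+1$ gaps within and around it. Define the sites of $\bar x$ in the same way. In each text, the sites are disjoint and contain at most $2r$ gaps in total.

Let $O$ and $\bar O$ be the tuples of words emitted by the sites of $x$ and $\bar x$. The pieces emitted elsewhere are independent of these tuples and have the same law for both texts. So the probability $e(o)$ that the base classifier fails to answer $y$, given that the sites emit $o$, is the same for both texts.

Let $\mathcal O$ be the set of tuples of total length at most $r$ that contain at most $k$ symbols other than $\star$. We have $\bar O\in\mathcal O$ whenever the sites receive no filler and keep at most $k$ tokens. Hence
$$\Pr[\bar O\in\mathcal O]\ge(1-\eta)^{2r}F_{r,\lambda}(k)=\tfrac12+\theta.$$

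The sites of $x$ can emit any $o\in\mathcal O$ as follows: delete all their tokens, place each nonempty $o_j$ as a filler in the first gap of site $j$, and leave the other gaps empty. Therefore
$$\Pr[O=o]\ge\eta^r\cdot\eta^{2r}\cdot r^{-r}\cdot2^{-r}q^{-k}=\frac1{Kq^k}.$$
In particular, $\Pr[\bar O=o]\le Kq^k\Pr[O=o]$ for $o\in\mathcal O$. It follows that
$$p_y(\bar x)\ge\sum_{o\in\mathcal O}\Pr[\bar O=o]\,(1-e(o))\ge\tfrac12+\theta-Kq^k\,\mathbb E\,e(O).$$
Finally, $\mathbb E\,e(O)=1-p_y(x)$. ∎

**Proof of Theorem 2.** Take $N=\lceil Kq^k\theta^{-1}\ln(1/\alpha)\rceil$. If $p_y(\bar x)\le\frac12$ for some $\bar x\in B_r(x)$, Lemma 11 gives $p_y(x)\le1-\theta/(Kq^k)$. All $N$ answers then equal $y$ with probability at most $\alpha$. This proves soundness.

Now fix a task with margin $\gamma$. Say that $z$ *fits* $x\in V^n$ if $\mathrm{dist}(\tilde x,z)\le6r\eta n$ for some $\tilde x$ obtained by masking at most $(\lambda+\eta)n$ tokens of $x$.

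By Hoeffding's inequality, the following all hold except with probability $3e^{-2\eta^2n}$:

- at most $(\lambda+\eta)n$ tokens are not kept;
- at most $2\eta n$ tokens are deleted;
- at most $2\eta(n+1)\le4\eta n$ fillers are inserted.

In that case the output fits $x$: let $\tilde x$ mask every token that was not kept.

Suppose $z$ fits both $x$ and $x'$, with witnesses $\tilde x$ and $\tilde x'$. These witnesses have an alignment of cost at most $12r\eta n$. Apply the same alignment to $x$ and $x'$. Additional cost arises only where two masks were matched, so
$$\mathrm{dist}(x,x')\le(\lambda+\eta+12r\eta)n<\gamma n.$$
Thus no output fits texts from both classes.

Let the base classifier return the class of a text in the task that $z$ fits, or $+1$ if there is none. At every text of the task, the unanimity test outputs the correct label except with probability $3Ne^{-2\eta^2n}$. This is at most $\alpha$ when $n\ge C\log q$ and $C$ is large enough. ∎

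## C Proofs for Section 4

We use the pairwise bound of Huang et al. (2024, Theorem 1). Suppose a shortest edit script from $\bar x$ to $x$ has $n_{\mathsf{del}}$ deletions, $n_{\mathsf{ins}}$ insertions and $n_{\mathsf{sub}}$ substitutions. Then deletion smoothing satisfies
$$p_y(\bar x)\ge p_{\mathsf{del}}^{\,n_{\mathsf{del}}-n_{\mathsf{ins}}}\big(p_y(x)-1+p_{\mathsf{del}}^{\,n_{\mathsf{sub}}+n_{\mathsf{ins}}}\big).$$
The bound extends to randomized base classifiers by averaging.

**Proof of Corollary 4.** Since $\gamma^{r_0}>\frac12$, we can choose $p_{\mathsf{del}}<\gamma$ with $\theta:=p_{\mathsf{del}}^{r_0}-\frac12>0$. If $1-p_y(x)<\theta$, then for every $\bar x\in B_{r_0}(x)$ the pairwise bound gives
$$p_y(\bar x)\ge p_{\mathsf{del}}^{\,n_{\mathsf{del}}+n_{\mathsf{sub}}}\Big(1-\frac{1-p_y(x)}{p_{\mathsf{del}}^{r_0}}\Big)\ge p_{\mathsf{del}}^{r_0}-(1-p_y(x))>\tfrac12.$$
The unanimity test with $N=\lceil\theta^{-1}\ln(1/\alpha)\rceil$ is therefore sound. It is the CERT-ED certificate restricted to unanimous votes.

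By Hoeffding's inequality, more than $(1-\gamma)n$ tokens survive deletion, except with probability $e^{-2(\gamma-p_{\mathsf{del}})^2n}$. Such an output is a subsequence of texts from only one class, and the base classifier returns that class. Every text is then certified once $Ne^{-2(\gamma-p_{\mathsf{del}})^2n}\le\alpha$. This proves (a).

For (b), note that $F_{r_0+1,\gamma}(0)=\gamma^{r_0+1}<\frac12$, and apply Theorem 1(a) with $k=1$. ∎
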